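\documentclass[twoside]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[utf8]{inputenc}

\newcommand{\qed}{\hfill$\blacksquare$\par\medskip}
\newenvironment{proof}{\noindent{\sc Proof.}}{\qed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\XX{{\mathbb X}}
\def\EE{{\mathbb E}}
\def\cE{{\mathcal E}}
\def\cP{{\mathcal P}}
\def\ba{{\mathbf a}}
\def\bb{{\mathbf b}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{An instance optimal low discrepancy sequence on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
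\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of the mean of a function on a weighted graph by unweighted averages along a sequence of vertices, with smoothness measured by the Dirichlet energy.
We prove that a sequence of Leja points, corrected by a diagonal term, is optimal for every graph and every probability distribution: for each $n$, the mean square discrepancy of its first $n$ initial segments is at most an absolute constant times that of any other sequence.
A single initial segment loses at most a further factor $\sqrt{\log\log n}$ in discrepancy.
We also determine the optimal value, up to absolute constants, as a $K$-functional built from effective resistances. Thus the theorem of Roth and Proinov on the interval has a two-sided counterpart for all graphs and all distributions.
No assumption is made on the size, degrees, spectrum, or geometry of the graph.
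\end{abstract}

\section{Introduction}\label{sec:intro}

A poll of a social network, or a reading of a sensor network, estimates the mean of a function $f$ from its values at a few vertices.
The number of values that can be afforded is often unknown in advance. One then wants a sequence of vertices whose initial segments all give good estimates when $f$ varies little across the edges.
Let $w(x,y)$ be the edge weights and $\nu$ the distribution with respect to which the mean is taken. The usual measure of variation is the Dirichlet energy
$$
\cE(f)=\frac12\sum_{x,y}w(x,y)(f(x)-f(y))^2 .
$$
The corresponding \emph{discrepancy} of a sequence $\bb=\{b_j\}_{j=0}^\infty$ of vertices, with repetitions allowed, is the least number $D_n(\bb)$ such that
\begin{equation}\label{discdef}
\left|\int f\,d\nu-\frac1n\sum_{j=0}^{n-1}f(b_j)\right|\le \frac{D_n(\bb)}{n}\,\cE(f)^{1/2}\qquad\text{for all } f .
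\end{equation}
On a path, this is the classical unnormalized $L^2$ discrepancy.

The attainable size of $D_n$ depends strongly on both the graph and the measure, so no single rate can define a low discrepancy sequence on a general graph.
The natural standard is the best sequence for the given graph and the given measure.
We show that a greedy rule meets this standard. The corrected Leja sequence $\ba$ of Definition~\ref{def:leja} satisfies
\begin{equation}\label{competitive}
\sum_{m=1}^nD_m(\ba)^2\le c\sum_{m=1}^nD_m(\bb)^2
\end{equation}
for every connected weighted graph, every $\nu$, every $n$, and every sequence $\bb$, where $c$ is an absolute constant.
The competitor $\bb$ may be found by exhaustive search with knowledge of $n$, whereas $\ba$ is built one vertex at a time and does not depend on $n$.

\subsection{Related work}

Cloninger and Mhaskar \cite{CM} proposed to construct a matrix $G$ from the graph so that $\nu$ is its equilibrium measure, and to sample at the Leja points of $G$. We follow this plan with a different matrix.
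Their main theorem asserts that the error for $f=Gu$ is at most $3\|G\|_{\infty\to\infty}\|u\|_1/(n+1)$.
We do not use this assertion; its proof bounds $\sum_j|G(x,a_j)|$ in terms of a row sum, which is not justified when points repeat.
An estimate of this form also does not show a gain from the edges. The sequence of Tijdeman \cite{Tij} ignores them, visits each $x$ a number of times within $1$ of $n\nu(x)$, and hence has error at most $\|G\|_{\infty\to\infty}\|u\|_1/n$.

Brown \cite{Br} asked how to choose a sequence of vertices whose initial segments are nearly as well distributed as the best sets of the same size, and noted that various metrics are of interest.
For greedy sequences based on powers of the Laplacian, he proved a bound of Monte Carlo order in a negative Sobolev norm. Theorems~\ref{theo:main} and~\ref{theo:sets} answer his question, in mean square, for the metric in \eqref{discdef}.
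Quadrature on graphs with unequal weights is studied in \cite{LS,VMC}.

For general kernels, the Leja rule is known as kernel herding \cite{CWS,BLO}, and the corrected rule as greedy minimization of the maximum mean discrepancy \cite{Pron}. Thus the rule itself is not new. The dimension free guarantees in these papers are of Monte Carlo order.
Optimal orders for particular kernels on manifolds and spheres are proved in \cite{BS,BKMS}. For greedy points with optimized weights, Karvonen and Santin \cite{KS} obtain optimal rates for Sobolev kernels and a class of doubling measures.

For Lebesgue measure on an interval, the work of Roth \cite{Roth} and Proinov \cite{Pro} shows that $D_n^2$ cannot stay below the order $\log n$. The corrected rule gives in this case the sequence of Kritzinger \cite{Kr}.
The closest result to ours is that of Denkta\c{s} \cite{Den}, who proved that greedy sequences for the Bernoulli kernel and Lebesgue measure on the circle attain the order $\log n$. He also treats arbitrary starting lists and the discrepancy of arcs, which we do not.
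His proof splits a chord of the potential at each greedy point. Lemma~\ref{lemma:energy} may be viewed as a substitute for this step when there is no linear order.

These optimality results concern particular spaces and regular measures, for which the best rate is known beforehand. We are not aware of an earlier comparison such as \eqref{competitive} for arbitrary measures, even on a path.

\subsection{Motivating example}\label{sec:example}

Take a star with unit weights and $N\ge2$ leaves. Give each leaf the mass $N^{-2}$, and put the rest at the center.
If the first $m$ terms of a sequence visit the leaf $x$ exactly $k_x$ times, then $D_m^2=\sum_x(k_x-mN^{-2})^2$.
The sequence that stays at the center has $D_m^2\le1/N$ for $m\le N$.
The ordinary Leja rule picks a vertex where the electrical potential of the error is least. The potential at $x$ relative to the center is $k_x-mN^{-2}$, so this rule keeps picking new leaves, and has $D_m^2\ge(m-1)/4$ for $m\le N$.

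Thus \eqref{competitive} fails for ordinary Leja points, by an arbitrarily large factor.
An optimal sequence must decide at each time which parts of the graph are too light to visit. We will see that adding half the diagonal of the kernel to the potential makes this decision correctly on every graph.

\subsection{Outline of the paper}

Section~\ref{sec:main} recalls the potential theory of networks and states the results.
Section~\ref{sec:constructions} explains how to compute the sequence, and adapts it to other norms and to infinite spaces.
The proofs are in Section~\ref{sec:proofs}.

\section{Main theorem}\label{sec:main}

We fix notation in Section~\ref{sec:notation} and list the classical facts that we need in Section~\ref{sec:potential}. The sequence is defined, and the theorems are stated, in Section~\ref{sec:leja}.

\subsection{Notation}\label{sec:notation}

Let $\XX$ be a finite set, and let $w(x,y)=w(y,x)\ge0$ be the weights of a connected graph on $\XX$. The set of probability measures on $\XX$ is $\cP$, and $\delta_x$ is the unit mass at $x$.
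For a function $f$, signed measures $\xi,\zeta$, and a matrix $F$, we write
$$
\langle f,\xi\rangle=\sum_xf(x)\xi(x),\qquad F(x,\xi)=\sum_yF(x,y)\xi(y),\qquad F(\zeta,\xi)=\langle F(\cdot,\xi),\zeta\rangle .
$$
The Laplacian is $Lf(x)=\sum_yw(x,y)(f(x)-f(y))$, and $\cE(f,h)=\langle f,Lh\rangle$.
Measures of total mass $0$ carry the Hilbert norm
$$
\|\xi\|=\max\{\langle f,\xi\rangle:\cE(f)\le1\}=\cE(U)^{1/2},\qquad\text{where } LU=\xi .
$$
In particular, $D_n(\bb)=\|\sum_{j<n}\delta_{b_j}-n\nu\|$.
The effective resistance is $R(x,y)=\|\delta_x-\delta_y\|^2$, and $\dist(x,Y)=\min_{y\in Y}R(x,y)$.
The letters $c,c_1,\dots$ denote positive \textbf{absolute} constants, and the value of $c$ may change at each occurrence.

\subsection{Potential theory}\label{sec:potential}

Let $Y\subseteq\XX$ be nonempty. The harmonic measure $\omega_x^Y$ is the law of the first point of $Y$ visited by the random walk that starts at $x$ and moves with probabilities proportional to $w$. It equals $\delta_x$ if $x\in Y$.
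The balayage of a measure $\xi$ is $\xi^Y=\sum_x\xi(x)\omega_x^Y$.
The Green function $g_Y$ is the inverse of the submatrix of $L$ indexed by $\XX\setminus Y$, extended by $0$. We put
$$
\|\xi\|_Y^2=g_Y(\xi,\xi),\qquad r(x,Y)=g_Y(x,x).
$$
Then $\|\cdot\|_Y$ is a Hilbert seminorm on all signed measures, which ignores mass on $Y$, and $r(x,Y)$ is the effective resistance between $x$ and the set $Y$.
The following facts are standard; see \cite[Chapter~2]{LP}, \cite[Chapter~2]{Ki}, and \cite{DB}.

\begin{lemma}\label{lemma:network}
{\rm (a)} $R$ is a metric, $r(x,\{y\})=R(x,y)$, and $\|\xi\|^2=-R(\xi,\xi)/2$ when $\xi$ has total mass $0$.

\noindent{\rm (b)} We have $Lg_Y(\cdot,x)=\delta_x-\omega_x^Y$ and $0\le g_Y(x,y)\le r(y,Y)$. For $z\notin Y$,
\begin{equation}\label{update}
g_{Y\cup\{z\}}(x,y)=g_Y(x,y)-\frac{g_Y(x,z)g_Y(z,y)}{r(z,Y)} .
\end{equation}
In particular, $g_Y(x,y)$ and $\|\xi\|_Y$ do not increase when $Y$ grows.

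\noindent{\rm (c)} The Schur complement $L_Y$ of $L$ onto $Y$ is the Laplacian of a connected graph on $Y$, called the trace, with weights $w_Y(y,y')=\sum_xw(y,x)\omega_x^Y(y')$, $y\ne y'$.
Passing to the trace preserves $R$, $r$, and $\|\cdot\|$ on $Y$, and the traces on subsets of $Y$.
The energy $\cE_Y(h)$ in the trace is the energy of the harmonic extension $x\mapsto\langle h,\omega_x^Y\rangle$, which is $\cE$-orthogonal to the functions vanishing on $Y$.
If $LU=\xi$, then $L_Y(U|_Y)=\xi^Y$ and
\begin{equation}\label{pythagoras}
\|\xi\|^2=\|\xi^Y\|^2+\|\xi\|_Y^2 .
\end{equation}
\end{lemma}

Since $g_Y\ge0$, any vertices $x_l$ and numbers $t_l\ge0$ satisfy
\begin{equation}\label{positivity}
\sum_lt_l^2\,r(x_l,Y)\le\Big\|\sum_lt_l\delta_{x_l}\Big\|_Y^2 .
\end{equation}

\subsection{Leja points}\label{sec:leja}

Given $\nu\in\cP$, let
\begin{equation}\label{kernel}
G(x,y)=\tfrac12\big(R(x,\nu)+R(y,\nu)-R(x,y)\big).
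\end{equation}
By Lemma~\ref{lemma:network}(a), $G$ has nonnegative entries and is conditionally positive definite. The function $G(\cdot,\nu)$ is constant, so that $\nu$ is the equilibrium measure of $G$, as required in \cite{CM}. Also, $LG(\cdot,y)=\delta_y-\nu$ and $G(x,x)=R(x,\nu)$.

\begin{definition}\label{def:leja}
A sequence $\ba=\{a_k\}_{k=0}^\infty$ in $\XX$ is a \textbf{corrected Leja sequence} for $\nu$ if
\begin{equation}\label{lejarule}
a_k\in\argmin_{x\in\XX}\Big\{\frac12G(x,x)+\sum_{j=0}^{k-1}G(x,a_j)\Big\},\qquad k=0,1,\dots .
\end{equation}
\end{definition}

\begin{rem}\label{rem:greedy}
{\rm Ties may be broken in any way. Expanding the square shows that \eqref{lejarule} holds exactly when $a_k$ minimizes $D_{k+1}$, the earlier terms being fixed.
If $G$ has constant diagonal, as for the uniform measure on a vertex transitive graph, we obtain the ordinary Leja points of $G$.}
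\end{rem}

We now define the quantity that governs the discrepancy. For $\lambda\in\cP$, let $X_1,X_2,\dots$ be independent samples from $\lambda$, and put
\begin{equation}\label{kfunctional}
\Lambda(\lambda)=\sum_{k=1}^\infty\EE\, r\big(X_{k+1},\{X_1,\dots,X_k\}\big),\qquad
K_n(\nu)=\inf_{\lambda\in\cP}\big\{n^2\|\nu-\lambda\|^2+\Lambda(\lambda)\big\}.
\end{equation}
By \eqref{lambdafacts} below, replacing $r$ by $\dist$ increases $\Lambda$ by a factor of at most $7/2$. So $\Lambda(\lambda)$ is comparable to the expected length of the tree that joins each sample to the nearest earlier one, the greedy tree of \cite{IW}.
As in the $K$-functionals of approximation theory, one may replace $\nu$ by a simpler object $\lambda$ and pay for the difference.

\begin{example}
{\rm Consider a star whose center has mass at least $1/2$, and whose leaves $x$ are attached by edges of resistance $r_x$. Then $K_n(\nu)$ is comparable to $\sum_xr_x\min\{1,n^2\nu(x)^2\}$. A nearly optimal $\lambda$ moves the masses below $1/n$ to the center.}
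\end{example}

\begin{example}\label{ex:path}
{\rm Consider the path $\{0,1/N,\dots,1\}$, $N\ge2$, with $R(x,y)=|x-y|$. If $\nu$ has full support, then $K_n(\nu)\to\Lambda(\nu)$ as $n\to\infty$.
For the uniform measure, the $k$-th term of $\Lambda$ is of order $1/k$ up to $k=N$, and $\Lambda(\nu)$ is of order $\log N$.
If $\nu(j/N)$ is proportional to $2^{-j}$, each vertex is joined to the tree by an edge of expected length at most $c/N$, and $\Lambda(\nu)\le c$.
So the logarithm of Roth and Proinov is present for one measure and absent for the other.}
\end{example}

\begin{theorem}\label{theo:main}
There are absolute constants $c_1,c_2,c_3$ such that the following holds on every finite connected weighted graph. Let $\nu\in\cP$, let $\ba$ be a corrected Leja sequence for $\nu$, and let $\bb$ be any sequence of vertices. Then for every $n\ge1$,
\begin{equation}\label{mainest}
\frac1n\sum_{m=1}^nD_m(\ba)^2\le c_1K_n(\nu)\le\frac{c_2}{n}\sum_{m=1}^nD_m(\bb)^2 ,
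\end{equation}
and
\begin{equation}\label{pointwise}
D_n(\ba)^2\le c_3K_n(\nu)\log\log(16n).
\end{equation}
\end{theorem}

The second theorem compares the sequence with samples that are optimized separately for each size. Let $D_k^*(\nu)=\min_\bb D_k(\bb)$.

\begin{theorem}\label{theo:sets}
For every finite connected weighted graph, every $\nu\in\cP$, and every $n\ge1$,
\begin{equation}\label{setsest}
K_n(\nu)\le c\sum_{0\le i\le\log_2n}D^*_{2^i}(\nu)^2 .
\end{equation}
\end{theorem}

\begin{rem}
{\rm Suppose that for each $k$, some $k$ vertices integrate against $\nu$ with error at most $Ck^{-\alpha}\cE(f)^{1/2}$. If $\alpha<1$, the two theorems show that the corrected Leja sequence has the same rate in mean square, up to a factor depending only on $\alpha$. If $\alpha=1$, it loses a factor $c\sqrt{\log 2n}$, which is unavoidable on long paths by Roth's theorem.
In particular, no sequence can satisfy $D_n\le cD_n^*(\nu)$ for all $n$ in general. This is why the benchmark in \eqref{mainest} involves all $m\le n$.}
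\end{rem}

\begin{rem}
{\rm We do not know whether the factor $\log\log(16n)$ in \eqref{pointwise} is necessary. By \eqref{mainest}, $D_m(\ba)^2\le c_1K_n(\nu)/\varepsilon$ for all but $\varepsilon n$ of the indices $m\le n$. The constants given by our proof are large, and we have not optimized them.}
\end{rem}

The proof of Theorem~\ref{theo:main} begins with an obstacle problem, which bounds $D_m^2$ in terms of the sum $T_m$ of the resistances from each point to the later ones.
A fourth moment functional $\tau$ controls the effect of the diagonal term, and shows that the sequence stays close to the support of any good $\lambda$.
We then compare the most recent points with independent samples from $\lambda$. The errors in this comparison are Haar coefficients of the discrepancy in the time variable, and their sum is a small fraction of the quantity being estimated.
The same coefficients give the lower bound.

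\section{Constructions}\label{sec:constructions}

\subsection{Computing the sequence}
Let $L^+$ be the pseudo-inverse of $L$. Up to an additive constant, the function minimized in \eqref{lejarule} is $W_k$, where
$$
W_0(x)=\tfrac12L^+(x,x)-L^+(x,\nu),\qquad W_{k+1}=W_k+L^+(\delta_{a_k}-\nu).
$$
Once the diagonal of $L^+$ is known, each new vertex costs one Laplacian linear system and one search for a minimum. The infimum in \eqref{kfunctional} need not be computed.

\subsection{Regularized Laplacians}
Suppose that smoothness is measured by $\cE(f)+\sum_xV(x)f(x)^2$, where $V\ge0$ and $V\ne0$. Adding a constant to $f$ does not change the quadrature error. Minimizing the form over this constant gives the Dirichlet energy for the weights
$$
w(x,y)+V(x)V(y)\Big/\sum_zV(z).
$$
Hence our theorems hold for these norms too. This covers, for example, the kernels $(I+tL)^{-1}$, $t>0$, with constants independent of $t$.

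\subsection{Infinite spaces}
A metric $R$ on a set $\Omega$ is a \emph{resistance metric} if its restriction to each finite subset is the effective resistance of a connected weighted graph on that subset \cite{Ki}. Intervals, metric graphs, and the Sierpi\'nski gasket carry such metrics.
If $(\Omega,R)$ is compact and $\nu$ is a Borel probability measure, we define $D_n$ by means of $\|\xi\|^2=-R(\xi,\xi)/2$, and corrected Leja sequences by \eqref{kernel} and \eqref{lejarule}.

\begin{cor}\label{cor:infinite}
The inequality \eqref{competitive} holds, with the same absolute constant, for every Borel probability measure on a compact space with a resistance metric.
\end{cor}

On $[0,1]$ with $R(x,y)=|x-y|$ we have $\|\xi\|^2=\int_0^1\xi([0,t])^2dt$. So greedy minimization of the $L^2$ discrepancy is optimal in mean square for every target measure, including singular and atomic ones.

\section{Proofs}\label{sec:proofs}

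For a sequence $\{a_j\}$ we write
$$
\mu_m=\sum_{j<m}\delta_{a_j},\qquad \eta_m=\mu_m-m\nu,\qquad T_m=\sum_{j=0}^{m-1}r\big(a_j,\{a_{j+1},\dots,a_m\}\big).
$$

\subsection{An energy inequality}

\begin{lemma}\label{lemma:energy}
Let $\phi:\XX\to\RR$, $U_0=0$, and $LU_j=\eta_j$. If $a_j$ minimizes $\phi+U_j$ for $0\le j\le m$, then
$$
\cE(\phi+U_m)\le\cE(\phi)+T_m .
$$
\end{lemma}

\begin{proof}
Given $f\ge0$ and a vertex $a$, consider the functions $h\le f$ with $Lh(x)\le0$ for all $x\ne a$. This family contains $0$. It also contains its pointwise supremum, since the condition at $x$ says that $h(x)$ is at most a weighted mean of the neighboring values.
Let $h$ be this supremum. Raising $h$ at one vertex does not increase $Lh$ at any other vertex. Hence maximality gives $h(a)=f(a)$, and $Lh(x)=0$ wherever $h(x)<f(x)$. Therefore $\cE(f-h,h)=0$.
Moreover, if a function $W$ is minimal at $a$, then
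\begin{equation}\label{sign}
\cE(h,W)=\sum_{x\ne a}Lh(x)\,(W(x)-W(a))\le0 .
\end{equation}

Put $W_j=\phi+U_j$ and $f_m=W_m-W_m(a_m)\ge0$. For $j=m-1,\dots,0$, let $h_j$ be the function just constructed for the pair $(f_{j+1},a_j)$, and let $f_j=f_{j+1}-h_j\ge0$. Then
\begin{equation}\label{orth}
\cE(W_m)=\cE(f_0)+\sum_{j<m}\cE(h_j).
\end{equation}
By induction, $f_{j+1}$ vanishes on $B=\{a_{j+1},\dots,a_m\}$. So does $h_j$, because $0\le h_j\le f_{j+1}$. Hence
$$
h_j(a_j)=\cE\big(h_j,g_B(\cdot,a_j)\big)\le\sqrt{r_j\cE(h_j)},\qquad r_j=r(a_j,B).
$$
Since $L(W_{j+1}-W_j)=\delta_{a_j}-\nu$, \eqref{sign} gives
$$
\cE(f_{j+1},W_{j+1})=\cE(f_{j+1},W_j)+f_{j+1}(a_j)-\langle f_{j+1},\nu\rangle\le\cE(f_j,W_j)+h_j(a_j).
$$
We sum over $j$, and use the Cauchy--Schwarz inequality and \eqref{orth}:
$$
\cE(W_m)\le\cE(f_0,\phi)+\sum_{j<m}\sqrt{r_j\cE(h_j)}\le\cE(W_m)^{1/2}\big(\cE(\phi)+T_m\big)^{1/2}.
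$$
\end{proof}

\subsection{A fourth moment functional}

For a nonempty set $Y$ and $y\in Y$, define
$$
\tau(Y)=\frac12\sum_{y\ne y'}w_Y(y,y')R(y,y')^2,\qquad u_y(x)=\|\omega_x^Y-\delta_y\|^2,\qquad v_Y(x)=\sum_{y\in Y}\omega_x^Y(y)u_y(x).
$$
Then $\tau$ vanishes on singletons, $v_Y$ vanishes on $Y$, and
\begin{equation}\label{lipschitz}
\cE_Y(h)\le\tau(Y)\quad\text{if}\quad|h(y)-h(y')|\le R(y,y')\text{ on }Y.
\end{equation}
By \eqref{pythagoras} and the bias--variance decomposition, respectively,
\begin{equation}\label{uv}
R(x,y)=r(x,Y)+u_y(x),\qquad R(y,\omega_x^Y)=u_y(x)+v_Y(x).
\end{equation}
Part (b) of the next lemma is modeled on the fourth moment bound for the square function of a martingale.

\begin{lemma}\label{lemma:tau}
{\rm (a)} $\tau(Y\cup\{x\})-\tau(Y)\le\min\{2r(x,Y),\ 7r(x,Y)-2\dist(x,Y)\}$.

\noindent{\rm (b)} $\cE(v_Y)\le\tau(Y)$.

\noindent{\rm (c)} If $A\neq\emptyset$ and $Y=A\cup\{x_1,\dots,x_s\}$, then
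$\cE\big(r(\cdot,A)-r(\cdot,Y)\big)\le4\sum_{i=1}^sr(x_i,A\cup\{x_1,\dots,x_{i-1}\})$.
\end{lemma}

\begin{proof}
We write $\omega_x=\omega_x^Y$.

(a) We may assume that $x\notin Y$. Put $r=r(x,Y)$, $v=v_Y(x)$, and $u_y=u_y(x)$.
In the trace on $Y\cup\{x\}$, the edge from $x$ to $y$ has weight $\omega_x(y)/r$. Eliminating $x$ adds $\omega_x(y)\omega_x(y')/r$ to the weight between $y$ and $y'$. So, if $y,y'$ are independent with law $\omega_x$,
$$
r\big(\tau(Y\cup\{x\})-\tau(Y)\big)=\EE R(x,y)^2-\tfrac12\EE R(y,y')^2 .
$$
By \eqref{uv}, $\EE R(x,y)^2=r^2+2rv+\EE u_y^2$.
Next, $R(y,y')=u_y+u_{y'}-2\gamma$, where $\gamma$ is the inner product of $\delta_y-\omega_x$ and $\delta_{y'}-\omega_x$. Given either $y$ or $y'$, the mean of $\gamma$ is $0$. Hence
$$
\tfrac12\EE R(y,y')^2\ge\tfrac12\EE(u_y+u_{y'})^2=\EE u_y^2+v^2 .
$$
The increment of $\tau$ is therefore at most $r+2v-v^2/r$. The first bound follows from $v^2/r\ge2v-r$. The second follows from $v^2/r\ge4v-4r$ and $\dist(x,Y)\le\EE R(x,y)=r+v$.

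(b) Let $\kappa(x)=\sum_{x'}w(x,x')\|\omega_{x'}-\omega_x\|^2$. The map $x\mapsto\omega_x$ is harmonic off $Y$, so $Lu_y=-\kappa$ there.
By \eqref{uv}, $Lv_Y=\kappa$ off $Y$, and $\cE(v_Y)=\sum_{x\notin Y}v_Y(x)\kappa(x)$.
By convexity of the square, $L(u_y^2)\le2u_yLu_y=-2u_y\kappa$ off $Y$.
The function $F_y(x)=\sum_{y'}\omega_x(y')R(y,y')^2$ is harmonic off $Y$ and equals $u_y^2$ on $Y$. Therefore
$$
F_y(x')\ge F_y(x')-u_y(x')^2\ge2\sum_{x\notin Y}g_Y(x',x)u_y(x)\kappa(x),\qquad x'\in\XX .
$$
Multiply by $w(y,x')$ and sum over $x'$. By Lemma~\ref{lemma:network}(b), $\sum_{x'}w(y,x')g_Y(x',x)=\omega_x(y)$ for $x\notin Y$. We obtain
$$
\sum_{y'\ne y}w_Y(y,y')R(y,y')^2\ge2\sum_{x\notin Y}\omega_x(y)u_y(x)\kappa(x).
$$
Summing over $y\in Y$ gives $2\tau(Y)\ge2\cE(v_Y)$.

(c) Contract $A$ to one vertex $o$. This changes neither the Green functions of sets containing $A$, nor the energy of functions vanishing on $A$. By \eqref{uv},
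$$
r(x,\{o\})-r(x,Y)=R(o,\omega_x)-v_Y(x).
$$
The first function on the right is the harmonic extension of $R(o,\cdot)|_Y$. It is orthogonal to $v_Y$, and has energy at most $\tau(Y)$ by \eqref{lipschitz}. By (b), the energy of the difference is at most $2\tau(Y)$. Now apply (a) repeatedly, starting from $\{o\}$.
\end{proof}

The next lemma is the only place where the diagonal correction is used.

\begin{lemma}\label{lemma:corrected}
Let $\ba$ be a corrected Leja sequence, $Z\subseteq\XX$ be nonempty, and $Q_m=\tau(Z)+m^2\|\nu\|_Z^2$. Then for $m\ge1$,
\begin{equation}\label{close}
\sum_{j<m}r(a_j,Z)\le17Q_m ,
\end{equation}
\begin{equation}\label{dt}
D_m(\ba)^2\le4T_m+cQ_m .
\end{equation}
\end{lemma}

\begin{proof}
By Remark~\ref{rem:greedy}, $\|\eta_{j+1}\|^2\le\|\eta_j-\nu+\delta_y\|^2$ for every $y$. Averaging over $y$ with respect to $\omega=\omega^Z_{a_j}$ gives
$$
\|\eta_{j+1}\|^2\le\|\eta_j-\nu+\omega\|^2+v_Z(a_j).
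$$
The two measures here have the same balayage on $Z$. So, with $e=\|\nu\|_Z$, \eqref{pythagoras} yields
$$
\|\eta_{j+1}\|_Z^2\le(\|\eta_j\|_Z+e)^2+v_Z(a_j).
$$
By induction, $\|\eta_m\|_Z\le me+\langle v_Z,\mu_m\rangle^{1/2}$.
Since $v_Z$ vanishes on $Z$, Lemma~\ref{lemma:tau}(b) gives $\langle v_Z,\mu_m\rangle\le\tau(Z)^{1/2}\|\mu_m\|_Z$. Consequently,
$$
\|\mu_m\|_Z\le2me+\tfrac12\big(\tau(Z)^{1/2}+\|\mu_m\|_Z\big).
$$
Thus $\|\mu_m\|_Z^2\le(4me+\tau(Z)^{1/2})^2\le17Q_m$, and \eqref{close} follows from \eqref{positivity}.

Let $Y=Z\cup\{a_0,\dots,a_m\}$. We apply Lemma~\ref{lemma:energy} in the trace on $Y$, with the measure $\nu^Y$ and the restrictions of $U_j=G(\cdot,\mu_j)$ and $\phi=R(\cdot,\nu)/2$. By \eqref{lipschitz}, $\cE_Y(\phi)\le\tau(Y)/4$. Hence
$$
\|\eta_m^Y\|^2=\cE_Y(U_m)\le2\cE_Y(\phi+U_m)+2\cE_Y(\phi)\le2T_m+\tau(Y).
$$
Adding $a_m,a_{m-1},\dots,a_0$ to $Z$ in this order, we get $\tau(Y)\le\tau(Z)+2r(a_m,Z)+2T_m$ from Lemma~\ref{lemma:tau}(a).
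By \eqref{close}, $r(a_m,Z)\le17Q_{m+1}\le68Q_m$. Finally, $\|\eta_m\|_Y=m\|\nu\|_Y\le me$. Now \eqref{pythagoras} gives \eqref{dt}.
\end{proof}

For $\lambda\in\cP$ with support $Z$ and independent samples $X_1,X_2,\dots$, we use from now on the notation
$$
A_k=\{X_1,\dots,X_k\},\qquad p_k(x)=\EE\,r(x,A_k),\qquad p_\infty(x)=r(x,Z),\qquad\pi_k=\langle p_k,\lambda\rangle .
$$
The $p_k$ are nonincreasing in $k$, the $\pi_k$ decay geometrically, and $\Lambda(\lambda)=\sum_k\pi_k$. Almost surely $A_k=Z$ for all large $k$. So Lemma~\ref{lemma:tau}, the inequality $\tau\ge0$, and the convexity of $\cE$ give, for $1\le s\le s'\le\infty$,
\begin{equation}\label{lambdafacts}
\tau(Z)\le2\Lambda(\lambda),\qquad
\EE\sum_{k\ge1}\dist(X_{k+1},A_k)\le\frac72\Lambda(\lambda),\qquad
\cE(p_s-p_{s'})\le4\sum_{s\le k<s'}\pi_k .
\end{equation}

\subsection{Haar coefficients in time}

The use of Haar functions in discrepancy theory goes back to Roth \cite{Roth}. We need them only in the time variable.
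In the rest of the paper, $d$ runs over $1,2,4,8,\dots$. For a sequence $\{\xi_m\}_{m\in\ZZ}$ in a Hilbert space, put
$$
M_d(m)=\frac1d\sum_{i=0}^{d-1}\xi_{m-i},\qquad\Delta_d(m)=M_d(m)-M_d(m-d).
$$
If $\xi_{j+1}-\xi_j=\delta_{b_j}-\lambda$ for $m-2d<j<m$, then
\begin{equation}\label{tent}
\Delta_d(m)=\sum_{l=1}^{2d-1}t_l\,\delta_{b_{m-l}}-d\lambda,\qquad t_l=\frac{\min(l,2d-l)}d,\qquad\sum_lt_l=d,\qquad\sum_lt_l^2\ge\frac d2 .
\end{equation}

\begin{lemma}\label{lemma:bessel}
If $\xi_m=0$ for $m\le0$, or if $\{\xi_m\}$ has period $\ell$, then
$\sum_d\sum_{m=1}^\ell\|\Delta_d(m)\|^2\le4\sum_{m=1}^\ell\|\xi_m\|^2$.
\end{lemma}

\begin{proof}
By the parallelogram law,
$$
\|M_{2d}(m)\|^2+\tfrac14\|\Delta_d(m)\|^2=\tfrac12\|M_d(m)\|^2+\tfrac12\|M_d(m-d)\|^2 .
$$
In both cases, the sum of the right hand side over $1\le m\le\ell$ is at most $\sum_{m=1}^\ell\|M_d(m)\|^2$. The resulting inequalities telescope in $d$.
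\end{proof}

\subsection{The upper bound}

\noindent\textsc{Proof of the first inequality in \eqref{mainest}.}
Write $D_m=D_m(\ba)$ and $S_n=\sum_{m=1}^nD_m^2$. Fix $n$ and $\lambda\in\cP$ with support $Z$, and put $K=n^2\|\nu-\lambda\|^2+\Lambda(\lambda)$. We will show that
\begin{equation}\label{recursion}
S_n\le cnK+S_{2n}/16 .
\end{equation}
Let $\xi_m=\mu_m-m\lambda$ for $m\ge0$, and $\xi_m=0$ for $m<0$. Since $\|\nu\|_Z=\|\nu-\lambda\|_Z\le\|\nu-\lambda\|$, \eqref{lambdafacts} gives
\begin{equation}\label{basic}
Q_m\le4K,\qquad\|\xi_m\|\le D_m+2\sqrt K,\qquad1\le m\le2n .
\end{equation}

\emph{Step 1: comparison with independent samples.}
By Lemma~\ref{lemma:network}(b), adding a point $y$ to a set containing $B$ lowers its resistance to $x$ by at most $g_B(x,y)$. We add $X_1,\dots,X_s$ to $B$ and take expectations. This gives, for every nonempty $B$,
\begin{equation}\label{compare}
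r(x,B)\le p_s(x)+s\,g_B(x,\lambda).
\end{equation}
Fix $1\le m\le n$, and put $B_k=\{a_{m-k+1},\dots,a_m\}$, $e_k=\|\lambda\|_{B_k}$, and $r_k=r(a_{m-k},B_k)$. Then $T_m=\sum_{k=1}^mr_k$, and \eqref{update} shows that
$$
g_{B_k}(a_{m-k},\lambda)^2=r_k(e_k^2-e_{k+1}^2).
$$
Summation by parts gives $\sum_{k=1}^mk^2(e_k^2-e_{k+1}^2)\le H_m:=\sum_{k=1}^m(2k-1)e_k^2$.
Let $q=256$, and apply \eqref{compare} to $r_k$ with $s=\lceil k/q\rceil\le1+k/q$. By the Cauchy--Schwarz inequality,
$$
T_m-\sum_{k=1}^mp_{\lceil k/q\rceil}(a_{m-k})\le T_m^{1/2}\big(2e_1^2+2q^{-2}H_m\big)^{1/2}\le\tfrac12T_m+e_1^2+q^{-2}H_m .
$$
By convexity, $e_1^2\le R(a_m,\lambda)=p_1(a_m)$. Each value of $\lceil k/q\rceil$ comes from at most $q$ values of $k$. So summing over $m$ gives
\begin{equation}\label{step1}
\sum_{m=1}^nT_m\le2(q+1)\sum_{s=1}^n\sum_{j=0}^np_s(a_j)+\frac2{q^2}\sum_{m=1}^nH_m .
\end{equation}

\emph{Step 2: the second sum in \eqref{step1}.}
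If $2d-1\le m$, then \eqref{tent} shows that $\Delta_d(m+1)+d\lambda$ is supported on $B_{2d-1}$. Hence $d\,e_{2d-1}\le\|\Delta_d(m+1)\|$.
The $e_k$ are nonincreasing, and the numbers $2k-1$ with $2d-1\le k\le4d-2$ have sum at most $16d^2$. Thus $H_m\le16\sum_d\|\Delta_d(m+1)\|^2$. By Lemma~\ref{lemma:bessel} and \eqref{basic},
\begin{equation}\label{step2}
\sum_{m=1}^nH_m\le64\sum_{m=1}^{n+1}\|\xi_m\|^2\le128S_{2n}+cnK .
\end{equation}

\emph{Step 3: the first sum in \eqref{step1}.}
Choose $\ell$ with $n<\ell\le2n$ and $D_\ell^2\le S_{2n}/n$. Since $\langle p_\infty,\lambda\rangle=0$,
$$
\sum_{j=0}^np_s(a_j)\le\langle p_s,\mu_\ell\rangle=\langle p_\infty,\mu_\ell\rangle+\ell\pi_s+\langle p_s-p_\infty,\xi_\ell\rangle .
$$
The first term on the right is at most $cK$ by \eqref{close} and \eqref{basic}. The last is at most $2\sqrt K\,\|\xi_\ell\|$ by \eqref{lambdafacts}. Summing over $s$, we get
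\begin{equation}\label{step3}
\sum_{s=1}^n\sum_{j=0}^np_s(a_j)\le cnK+2\sqrt{nKS_{2n}} .
\end{equation}

\emph{Step 4: conclusion.}
We combine \eqref{dt} with \eqref{step1}--\eqref{step3}. Since $4\cdot2\cdot128/q^2=1/64$,
$$
S_n\le cnK+c\sqrt{nKS_{2n}}+S_{2n}/64 .
$$
The inequality between the arithmetic and geometric means now gives \eqref{recursion}.
Taking the infimum over $\lambda$, we may replace $K$ there by $K_n(\nu)$. Since $K_{2n}(\nu)\le4K_n(\nu)$, iteration gives
$$
S_n\le cnK_n(\nu)\sum_{i=0}^{I-1}(8/16)^i+16^{-I}S_{2^In},\qquad I=1,2,\dots .
$$
The trivial bound $S_m\le m^3\max R$ shows that the last term tends to $0$ as $I\to\infty$. \qed

\subsection{The lower bound}

We begin with two estimates that hold for every $\lambda\in\cP$.
First, let $\Sigma=\sum_dd\,\pi_{32d}<\infty$. Since $\pi_k$ is nonincreasing,
\begin{equation}\label{condense}
\Lambda(\lambda)\le32(\pi_1+\Sigma),\qquad\sum_dd\,\pi_{16d}\le\pi_1+2\Sigma,\qquad\sum_dd\,\pi_{64d}\le\Sigma/2 .
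\end{equation}
Second, if $x_l\in\XX$, $t_l\ge0$, and $\sum_lt_l=d$, then
\begin{equation}\label{key}
\sum_lt_l^2\,p_{32d}(x_l)\le2\Big\|\sum_lt_l\delta_{x_l}-d\lambda\Big\|^2+\frac d8\,\pi_{16d} .
\end{equation}
To see this, let $s=16d$, and let $\hat\lambda$ be the empirical measure of $X_{s+1},\dots,X_{2s}$. Then $\|\lambda\|_{A_{2s}}=\|\lambda-\hat\lambda\|_{A_{2s}}\le\|\lambda-\hat\lambda\|_{A_s}$.
Computing the variance of $\hat\lambda$ given $A_s$, we find that $\EE\|\lambda\|_{A_{2s}}^2\le\pi_s/s$.
By \eqref{positivity} and \eqref{pythagoras},
$$
\sum_lt_l^2\,r(x_l,A_{2s})\le2\Big\|\sum_lt_l\delta_{x_l}-d\lambda\Big\|^2+2d^2\|\lambda\|_{A_{2s}}^2 ,
$$
and \eqref{key} follows by taking expectations.

\begin{lemma}\label{lemma:roth}
Let $\bb$ be any sequence, $\ell\ge1$, and $\lambda=\ell^{-1}\sum_{j<\ell}\delta_{b_j}$. Then
$$
\Lambda(\lambda)\le c\Big(D_\ell(\bb)^2+\frac1\ell\sum_{m=1}^\ell D_m(\bb)^2\Big).
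$$
\end{lemma}

\begin{proof}
For $0\le m\le\ell$, let $\xi_m=\sum_{j<m}\delta_{b_j}-m\lambda$. Then $\xi_0=\xi_\ell=0$ and $\|\xi_m\|\le D_m(\bb)+D_\ell(\bb)$.
Extend $\xi_m$ and $b_0,\dots,b_{\ell-1}$ with period $\ell$, and put $V_d=\ell^{-1}\sum_{m=1}^\ell\|\Delta_d(m)\|^2$.
Apply \eqref{key} to the measure in \eqref{tent} and average over $m$. For uniformly distributed $m$, each $b_{m-l}$ has law $\lambda$. Therefore
$$
\frac d2\,\pi_{32d}\le2V_d+\frac d8\,\pi_{16d}.
$$
Summing over $d$ and using \eqref{condense}, we get $\Sigma/4\le2\sum_dV_d+\pi_1/8$.
Also, $\pi_1=R(\lambda,\lambda)=2\EE\|\delta_{X_1}-\lambda\|^2=2V_1$. Hence $\Lambda(\lambda)\le c\sum_dV_d$, and Lemma~\ref{lemma:bessel} completes the proof.
\end{proof}

\noindent\textsc{Proof of the second inequality in \eqref{mainest}.}
Let $S=\sum_{m=1}^nD_m(\bb)^2$. Choose an integer $\ell\in[n/2,n]$ with $D_\ell(\bb)^2\le2S/n$, and take $\lambda$ as in Lemma~\ref{lemma:roth}.
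Then $n^2\|\nu-\lambda\|^2\le4D_\ell(\bb)^2\le8S/n$ and $\Lambda(\lambda)\le cS/n$. \qed

\subsection{Individual initial segments}

\begin{lemma}\label{lemma:order}
Let $\lambda\in\cP$ and $\ell\ge1$, and let $z_0,\dots,z_n$ be vertices with $\lambda(z_i)\ge1/\ell$. Put $J=1+\log\ell$. Then
$$
\sum_{i=1}^n\dist(z_i,\{z_0,\dots,z_{i-1}\})\le14\big(1+\log(4J)\big)\Lambda(\lambda).
$$
\end{lemma}

\begin{proof}
Let $z$ be one of the $z_i$. The sequence $\dist(z,A_k)$ is nonincreasing and almost surely reaches $0$. It takes a value $s$ with probability
$$
\lambda\{x:R(z,x)=s\}\big/\lambda\{x:R(z,x)\le s\}.
$$
These probabilities have sum at most $1+\log(1/\lambda(z))\le J$. So the expected number of strict decreases is at most $J$.

Let $\theta_k=\dist(X_{k+1},A_k)$. For $\rho>0$, let $\psi_\rho(t)=\min(t,\rho)$ if $t>\rho/(4J)$, and $\psi_\rho(t)=0$ otherwise. Let $B=\{x:R(x,z)<\rho\}$.
If $X_1\notin B$, then $\min\{\dist(z,A_k),\rho\}$ falls from $\rho$ to $0$. A fall between $k$ and $k+1$ requires $X_{k+1}\in B$. By the triangle inequality, its size is at most $\min(\theta_k,\rho)\le\psi_\rho(\theta_k)+\rho/(4J)$. Taking expectations, we get
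\begin{equation}\label{ball}
\rho\Big(\frac34-\lambda(B)\Big)\le\EE\sum_{k:\,X_{k+1}\in B}\psi_\rho(\theta_k).
\end{equation}

Let $N(\rho)$ be the number of $i\ge1$ with $\dist(z_i,\{z_0,\dots,z_{i-1}\})\ge2\rho$. These points and $z_0$ are the centers of $N(\rho)+1$ disjoint balls $B$.
If $N(\rho)\ge1$, then $\frac34(N(\rho)+1)-1\ge N(\rho)/2$. So summing \eqref{ball} gives $\rho N(\rho)\le2\EE\sum_k\psi_\rho(\theta_k)$, which also holds if $N(\rho)=0$.
The sum in the lemma equals $2\int_0^\infty N(\rho)\,d\rho$, and $\int_0^\infty\psi_\rho(t)\,d\rho/\rho=t(1+\log(4J))$. The second estimate in \eqref{lambdafacts} finishes the proof.
\end{proof}

\noindent\textsc{Proof of \eqref{pointwise}.}
By \eqref{mainest}, $S_{2n}\le cnK_n(\nu)$. Choose $\ell$ with $n<\ell\le2n$ and $D_\ell(\ba)^2\le S_{2n}/n$. Let $\lambda=\mu_\ell/\ell$ and $Z=\supp\lambda$.
Lemma~\ref{lemma:roth} gives $\Lambda(\lambda)\le cK_n(\nu)$. Since $r\le\dist$, Lemma~\ref{lemma:order} with $z_i=a_{n-i}$ gives $T_n\le cK_n(\nu)\log\log(16n)$.
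Also, $\tau(Z)\le2\Lambda(\lambda)$ and $n\|\nu\|_Z\le\ell\|\nu-\lambda\|=D_\ell(\ba)$, so that $Q_n\le cK_n(\nu)$. Now \eqref{dt} gives \eqref{pointwise}, and Theorem~\ref{theo:main} is proved. \qed

\subsection{Proofs of Theorem~\ref{theo:sets} and Corollary~\ref{cor:infinite}}

\noindent\textsc{Proof of Theorem~\ref{theo:sets}.}
Let $\ell$ be the largest power of $2$ not exceeding $n$. For $d\le\ell$, let $\sigma_d$ be a sum of $d$ unit masses with $\|\sigma_d-d\nu\|=D_d^*$.
Put $\lambda=\sigma_\ell/\ell$, $Z=\supp\lambda$, and $\Lambda=\Lambda(\lambda)$. For $d>\ell$ put $\sigma_d=d\lambda$, which is again a sum of $d$ unit masses.
The numbers $\epsilon_d=\|\sigma_d-d\lambda\|$ vanish for $d\ge\ell$, and are at most $D_d^*+(d/\ell)D_\ell^*$ otherwise. Hence
$$
E^2:=\sum_d\epsilon_d^2\le c\sum_{d\le\ell}(D_d^*)^2,\qquad n\|\nu-\lambda\|\le2D_\ell^* .
$$
It remains to show that $\Lambda\le cE^2$.

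Let $\phi_d=p_{32d}-p_{64d}$. Then $0\le\phi_d\le p_{32d}$, and $\sum_d\cE(\phi_d)\le4\Lambda$ by \eqref{lambdafacts}. Using \eqref{key} with all $t_l=1$, we get
$$
d(\pi_{32d}-\pi_{64d})=\langle\phi_d,\sigma_d\rangle+\langle\phi_d,d\lambda-\sigma_d\rangle\le2\epsilon_d^2+\frac d8\,\pi_{16d}+\epsilon_d\,\cE(\phi_d)^{1/2}.
$$
We sum over $d$ and apply \eqref{condense}. This gives $\Sigma/4\le2E^2+\pi_1/8+2E\sqrt\Lambda$.

To estimate $\pi_1$, write $\sigma_1=\delta_x$. Then $r(x,Z)=\|\delta_x-\lambda\|_Z^2\le\epsilon_1^2$, so that $\tau(Z\cup\{x\})\le2\Lambda+2\epsilon_1^2$. By the triangle inequality, and \eqref{lipschitz} in the trace on $Z\cup\{x\}$,
$$
\pi_1=R(\lambda,\lambda)\le2\langle R(x,\cdot),\lambda-\delta_x\rangle\le2\epsilon_1(2\Lambda+2\epsilon_1^2)^{1/2}.
$$
Thus $\Lambda\le32(\pi_1+\Sigma)\le c(E^2+E\sqrt\Lambda)$, which implies $\Lambda\le cE^2$. \qed

\noindent\textsc{Proof of Corollary~\ref{cor:infinite}.}
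Let $Y=\{a_0,\dots,a_{n-1},b_0,\dots,b_{n-1}\}$. We claim that there are a probability measure $\nu'$ on $Y$ and a number $\beta\ge0$ such that
$$
\|\sigma-\nu\|^2=\|\sigma-\nu'\|^2+\beta
$$
for all probability measures $\sigma$ on $Y$. If $\nu$ has finite support, this is \eqref{pythagoras} in the graph on $Y\cup\supp\nu$.
In general, approximate $\nu$ weakly by finitely supported measures, pass to a subsequence along which $\nu'$ and $\beta$ converge, and use the continuity of $R$.

By Remark~\ref{rem:greedy}, $a_0,\dots,a_{n-1}$ is then the beginning of a corrected Leja sequence for $\nu'$ on the graph on $Y$. So Theorem~\ref{theo:main} gives \eqref{competitive} with $\nu'$ in place of $\nu$.
Returning to $\nu$ adds the same nonnegative number $\beta\sum_{m\le n}m^2$ to both sums. Since $c\ge1$, the inequality is preserved. \qed

\end{document}
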